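\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bA}{\mathbb A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bk}{\mathbf k}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Global analysis of Newton's eigenvalue iteration]{Dimension-free Global Analysis of Newton's Eigenvalue Iteration with Applications in Dissipative Photonic Crystals}
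\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Newton's method for the eigenvalue problem of a closed operator in a separable Hilbert space, without a good initial guess. If the normalizing vector is a complex white noise, then almost surely the iteration converges quadratically to an eigenpair, or its shifts leave every compact set that consists of regular points and isolated semisimple eigenvalues. The probability of spending $m$ steps in such a set without starting to converge is at most $2^{-m+O(\log^2m)}$. The bound does not involve the dimension, and the base $2$ is optimal. For any operator of norm at most one, the shifts reach the $\delta$-pseudospectrum in $O(\delta^{-2}\log^2(2/\delta))$ expected steps. We apply this to the linearized TM problem for two-dimensional Drude--Lorentz crystals with non-critical damping. In a frequency window whose eigenvalues are simple and present in the starting vector, the probability bound is mesh-independent. If no eigenfrequency is defective, the iteration converges for an open and dense set of normalizing vectors, with no restriction to a window. In contrast, Newton's method for the unlinearized problem can have attracting cycles.
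\end{abstract}
\maketitle
{\tiny{\bf Key words.} Newton iteration, non-Hermitian eigenvalue problem, general convergence, mesh independence, photonic crystals}\\
\indent{\tiny{\bf AMS subject classifications.} {\bf 65N25}, {\bf 65J15}, {\bf 65F15}}

\section{Introduction}
The propagation of light in a photonic crystal is governed by a family of PDE eigenvalue problems, one for each wave vector~\cite{Kuc01}. Real materials are dispersive and absorb energy. Their permittivity is usually modeled by a complex rational function of the frequency, which makes these problems nonlinear and non-Hermitian. Auxiliary fields remove the nonlinearity~\cite{EffKE12}, but the resulting operator is in general not normal and has no compact resolvent.

Altmann and Froidevaux~\cite{AltF20} analyze eigenvalue iterations for such problems before discretization, so that the conclusions do not depend on a mesh. In the lossless case they linearize and use the inverse power method. For more general models they avoid the non-Hermitian linearization and apply Newton's method to the nonlinear problem. Their convergence result needs a starting point near the eigenpair, as do the classical theory~\cite{AnsR68,PetW79} and the mesh independence principle~\cite{AllBPR86}. In their experiment, the vector that normalizes the eigenfunction is drawn at random. We show that this randomness, combined with the linearization, controls the iteration far from the eigenpairs as well. \medskip

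Global results for fast eigenvalue iterations are delicate already for matrices. The Rayleigh quotient iteration converges from almost every start for normal matrices~\cite{Par74}, but can fail on open sets for real nonsymmetric ones~\cite{BatS90}. Guarantees for non-normal matrices have been obtained by homotopy~\cite{ArmBBCS18} and by specially designed shifts~\cite{BanGS21}. For a companion matrix, the iteration studied here is the last stage of the Jenkins--Traub root finder, whose convergence proof relies on a preceding stage with a fixed shift~\cite{JenT70}. A method is called \emph{generally convergent} if it converges for an open and dense set of data. In degree at least four, no rational root finder in one variable has this property~\cite{McM87}, and the Weierstrass and Ehrlich--Aberth methods lack it too~\cite{ReiSS20,GraSS26}. \medskip

In the first part of this paper we consider an arbitrary closed operator and normalize by a complex white noise. The main result, Theorem~\ref{thm:main}, concerns compact sets whose only spectral points are isolated semisimple eigenvalues. An orbit whose shifts stay in such a set converges quadratically, almost surely. Thus cycles and chaotic orbits in these sets have probability zero. The waiting time has an exponential tail whose constants depend only on spectral data in the set. The remaining spectrum is arbitrary, and the dimension does not enter. For bounded operators we also obtain a dimension-free bound on the time needed to reach the pseudospectrum (Corollary~\ref{cor:pseudo}). For operators with countable spectrum and a complete system of left eigenvectors belonging to isolated semisimple eigenvalues, we obtain general convergence (Theorem~\ref{thm:general}).

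The proof starts from the observation that a Newton step acts on certain moments by a map with Jacobian determinant $2$ and at most two preimages. The closest argument known to us is due to Gu~\cite{Gu26}, who compares a constant Jacobian with a number of preimages for the cyclic steepest descent method in $\mathbb R^n$. In a Hilbert space there is no volume to which such a comparison could be applied. We use instead the exact Gaussian law of the first $m$ steps, and show that up to a small distortion the possible shift sequences produce only $e^{O(\log^2m)}$ covariance matrices. Dominating a family of densities in this way is familiar from universal coding~\cite{Sht87}.

The second part treats the TM mode of dissipative crystals. Theorem~\ref{thm:crystal} gives general convergence when no eigenfrequency is defective. It also gives a mesh-independent tail bound in windows whose eigenfrequencies are simple and present in the starting vector. Proposition~\ref{prop:cycle} shows that the linearization cannot be omitted. One question remains open. For white noise itself we do not exclude that the shifts accumulate at infinity or at a pole of the permittivity. All results assume exact complex arithmetic. \medskip

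Section~\ref{sect:prelim} collects the assumptions and defines the iteration. Section~\ref{sect:newton} contains the analysis on operator level, and Section~\ref{sect:crystal} the application to photonic crystals.

\section{Preliminaries}\label{sect:prelim}
\subsection{General setting}
Let $\cH$ be a complex separable Hilbert space, with inner product linear in the first argument. The iteration sees an operator only through its resolvent. We therefore state the assumptions in these terms, which also covers Galerkin approximations.

\begin{assumption}[Resolvent]\label{ass:R}
The set $D\subset\C$ is open and $R\colon D\to\cL(\cH)$ is meromorphic with only simple poles. On the set $D'$ of its regular points,
\begin{equation}\label{eq:res}
 R(z)-R(w)=(z-w)R(z)R(w).
\end{equation}
\end{assumption}

For a pole $a$ put $P_a:=\lim_{z\to a}(a-z)R(z)$. Passing to the limit in~\eqref{eq:res} gives
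\[
 R(z)P_a=P_aR(z)=\frac{P_a}{a-z},\qquad P_aP_b=\delta_{ab}P_a .
\]
Let $\cQ$ be the algebra of rational functions of $x$ that are bounded at infinity and have all poles in $D'$. By~\eqref{eq:res}, the assignment $(x-z)^{-1}\mapsto R(z)$ extends to a unital homomorphism on $\cQ$. We write it as $g\mapsto g(A)$, even if $R$ does not come from an operator $A$.

\begin{assumption}[Starting pair]\label{ass:start}
We are given $\lambda_0\in D'$ and $v_0\in\cH$ with $\|v_0\|=1$. The space $\cZ:=\{g(A)v_0: g\in\cQ\}$ is infinite-dimensional, or else $\dim\cZ\ge2$ and $R(\lambda_0)$ is injective on $\cZ$.
\end{assumption}

For $g\ne0$ the ideal $g\cQ$ is defined by finitely many vanishing conditions. Hence $g\mapsto g(A)v_0$ is injective if $\dim\cZ=\infty$. In the other case, $R|_\cZ$ is the resolvent of a matrix.

\subsection{Examples}
\begin{example}[Closed operators]\label{ex:closed}
Let $A$ be closed and $R(z)=(A-z)^{-1}$. The simple poles of $R$ are the isolated \emph{semisimple} eigenvalues. We may take for $D$ the resolvent set together with these points. Assumption~\ref{ass:start} then only excludes that $v_0$ is already an eigenvector. If $A$ is bounded, we adjoin $\infty$ to $D$ and understand compactness in the Riemann sphere.
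\end{example}

\begin{example}[Holomorphic eigenvalue problems]
Let $D$ be a bounded domain, $X,Y$ separable Hilbert spaces, and $T\colon D\to\cL(X,Y)$ bounded and holomorphic. Suppose that $T^{-1}$ is meromorphic with simple poles. On the space $\cH$ of square integrable holomorphic functions $D\to Y$ set
\[
 (R(z)f)(x):=\frac{f(x)-T(x)T(z)^{-1}f(z)}{x-z}.
\]
This operator replaces $T^{-1}f$ by its difference quotient at $z$, so Assumption~\ref{ass:R} holds. It is an infinite linearization in the spirit of~\cite{JarMM12}.
\end{example}

\subsection{The iteration}
Let $\phi$ be a linear functional. Newton's method for the system $(A-\lambda)u=0$, $\phi(u)=1$ reads
\[
 (A-\lambda_j)u_{j+1}=(\lambda_{j+1}-\lambda_j)u_j,\qquad \phi(u_{j+1})=1,
\]
cf.~\cite[Sect.~5.1]{AltF20}. With $u_0=v_0/\phi(v_0)$ this is equivalent to
\begin{equation}\label{eq:newton}
 v_{j+1}=R(\lambda_j)v_j,\qquad \psi_j=\phi(v_j),\qquad
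 \lambda_{j+1}=\lambda_j+\frac{\psi_j}{\psi_{j+1}},\qquad u_j=\frac{v_j}{\psi_j}.
\end{equation}
For $j\ge1$, the number $\psi_j$ is the divided difference of $F(z):=\phi(R(z)v_0)$ at $\lambda_0,\dots,\lambda_{j-1}$, as in Larkin's method~\cite{Lar81}. We put $\cK_j:=\operatorname{span}\{v_0,\dots,v_j\}$.

The iteration stops if $\lambda_j\notin D$. For a pole $a$ with $\phi(P_av_0)\neq0$ let $u_a^\star:=P_av_0/\phi(P_av_0)$. If such a pole is hit exactly, we continue with the limiting value $(u_a^\star,a)$. Let $\tau$ be the least $m$ for which there is a pole $a$ with
\begin{equation}\label{eq:tau}
 |\lambda_{m+k}-a|+\frac{\|u_{m+k}-u_a^\star\|}{\|u_a^\star\|}\le 2^{-2^k}\qquad\text{for all }k\ge0,
\end{equation}
and $\tau=\infty$ if there is no such $m$. By \emph{quadratic convergence} we mean $\tau<\infty$.

\subsection{Random normalization}
A \emph{white noise} is a functional $\phi(v)=\sum_k\xi_k(v,b_k)$, where $(b_k)$ is an orthonormal basis and the $\xi_k$ are independent standard complex Gaussians. On a finite-dimensional space this is the inner product with a standard Gaussian vector.

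In infinite dimensions $\phi$ is unbounded, but~\eqref{eq:newton} still makes sense. Indeed, the partial sums satisfy $\EE\sup_N|\phi_N(v)|\le2\|v\|$ by Doob's inequality. Applied to the Taylor coefficients of $R(z)v_0$, this shows that $\phi_N(R(z)v_0)$ converges locally uniformly on $D'$, almost surely. Outside a single null set, $\phi$ is thus defined and linear on the span of $\cZ$ and all $P_av_0$.

Conditioning a white noise on its value at a given vector leaves a white noise on the orthogonal complement. Since $v_j$ is determined by $\psi_0,\dots,\psi_{j-1}$, induction yields:
\begin{equation}\label{eq:fresh}
 \text{given }\psi_0,\dots,\psi_j,\text{ the restriction of }\phi\text{ to }\cK_j^\perp\text{ is a white noise.}
\end{equation}

\begin{lemma}\label{lem:defined}
Let $\phi$ be a white noise. As long as the iteration runs, almost surely $\psi_j\ne0$, and the $\lambda_j$ with $j\ge1$ avoid any given countable set.
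\end{lemma}
\begin{proof}
If $\dim\cZ=\infty$, then $v_j\notin\cK_{j-1}$. By~\eqref{eq:fresh}, $\psi_j$ has a conditional density, and hence so does $\lambda_j$.

Otherwise let $A$ be the matrix on $\cZ$, and define $\phi_j\in\cZ^*$ by $\phi_j:=\phi\circ R(\lambda_{j-1})\cdots R(\lambda_0)$. Then $\phi_1$ has a density, $\psi_j=\phi_j(v_0)$, and for $j\ge1$ we have $\lambda_j=\lambda(\phi_j)$ and $\phi_{j+1}=N(\phi_j)$, where
\[
 \lambda(\chi):=\chi(Av_0)/\chi(v_0),\qquad N(\chi):=\chi\circ(A-\lambda(\chi))^{-1}.
\]
As $v_0$ and $Av_0$ are independent, $N$ is defined off finitely many hyperplanes. Its derivative is $\dot\chi\mapsto(\dot\chi+d\lambda(\dot\chi)N(\chi))\circ(A-\lambda)^{-1}$ with $d\lambda(\dot\chi)=\dot\chi((A-\lambda)v_0)/\chi(v_0)$. Since $d\lambda(N(\chi))=1$, the determinant equals $2/\det(A-\lambda)\ne0$. So every $\phi_j$ has a density.
\end{proof}

\section{Newton's Method on Operator Level}\label{sect:newton}
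Assumptions~\ref{ass:R} and~\ref{ass:start} hold throughout this section. Unless stated otherwise, $\phi$ is a white noise. We first bound the probability of one class of shift sequences, then count the classes, and finally treat shifts close to a pole.

\subsection{Expansion of moments}
Fix $m\ge1$. Any $\psi=(\psi_0,\dots,\psi_m)$ with nonzero entries defines shifts $\lambda_j$ by~\eqref{eq:newton}, and vectors $\mu^{(j)}\in\C^{j+1}$ by
\begin{equation}\label{eq:moments}
 \mu_0^{(j)}=\psi_j,\qquad \mu_{k+1}^{(j+1)}=\mu_k^{(j)}+\lambda_j\mu_k^{(j+1)}\quad(0\le k\le j).
\end{equation}
Along an orbit, these are the moments $\mu_k^{(j)}=\phi(A^kv_j)$. Set $\Psi(\psi):=\mu^{(m)}$.

\begin{lemma}\label{lem:jacobian}
The holomorphic map $\Psi$ satisfies $|\det\Psi'|=2^{m-1}$, and each point has at most $2^{m-1}$ preimages.
\end{lemma}
\begin{proof}
Consider one step $(\mu,\psi_{j+1})\mapsto\nu$ with $\mu=\mu^{(j)}$ and $\nu=\mu^{(j+1)}$. For $j=0$ it is linear with determinant $\pm1$. For $j\ge1$ the shift is $\lambda=\mu_1/\mu_0$. Keeping $\nu_0=\psi_{j+1}$ fixed, we have
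\[
 d\nu_{k+1}-\lambda\,d\nu_k=d\mu_k+\nu_k\,d\lambda,\qquad d\lambda=\frac{d\mu_1-\lambda\,d\mu_0}{\mu_0}.
\]
In the first equation, the left side is unit triangular. The right side is a rank-one perturbation of the identity with determinant $1+(\nu_1-\lambda\nu_0)/\mu_0=2$. Further, $\nu$ and $\lambda$ determine $\mu$, and
\[
 0=\mu_1-\lambda\mu_0=\nu_2-2\lambda\nu_1+\lambda^2\nu_0,\qquad \nu_0\ne0,
\]
leaves at most two values of $\lambda$. Composing the steps proves the claim.
\end{proof}

For $\bz=(z_0,\dots,z_{m-1})\in(D')^m$ let $q_\bz(x):=\prod_j(x-z_j)$. Given $\bw\in(D')^m$, we define the open set
\[
 U(\bw):=\Big\{\bz\in(D')^m:\ \big\|c\,(q_\bw/q_\bz)(A)-I\big\|<\eta\text{ for some }c\in\C\Big\},\qquad \eta:=\frac1{m+2}.
\]

\begin{proposition}\label{prop:class}
For every $\bw$ we have $\PP\big((\lambda_0,\dots,\lambda_{m-1})\in U(\bw)\big)\le e^4\,2^{1-m}$.
\end{proposition}
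\begin{proof}
First let $\dim\cZ=\infty$. Write $\gamma_G(\psi)=\pi^{-m-1}(\det G)^{-1}\exp(-\psi^*G^{-1}\psi)$. Let $E$ be the set of $\psi$ whose shifts $\bz(\psi)=(\lambda_0,\dots,\lambda_{m-1})$ lie in $U(\bw)$. By~\eqref{eq:fresh}, the conditional density of $\psi_j$ is the same as if $v_0,\dots,v_j$ had been fixed in advance. So the joint density on $E$ is $\gamma_G(\psi)$, where $G$ is the Gram matrix of the vectors $v_0,\dots,v_m$ generated by $\bz(\psi)$.

For frozen shifts, \eqref{eq:moments} is a linear map with determinant $\pm1$. Applied to $v_0,\dots,v_m$, it produces the vectors $(x^k/q_\bz)(A)v_0$, $0\le k\le m$. If $H_\bz$ denotes their Gram matrix, the probability in question equals
\begin{equation}\label{eq:integral}
 \int_E\gamma_{H_{\bz(\psi)}}\big(\Psi(\psi)\big)\,d\psi .
\end{equation}
The shifts are homogeneous of degree zero in $\psi$, and $\Psi$ is homogeneous of degree one. Moreover, $\int_0^\infty\gamma_H(r\mu)r^{2m+1}dr$ does not change if $H$ is multiplied by a positive number. In polar coordinates we may therefore replace $H_\bz$ in~\eqref{eq:integral} by $|c|^2H_\bz$, where $c=c(\bz)$ is as in the definition of $U(\bw)$. We choose $c$ measurably from a countable dense set. Since $x^k/q_\bz=(q_\bw/q_\bz)\,x^k/q_\bw$,
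\[
 (1-\eta)^2H_\bw\le|c|^2H_\bz\le(1+\eta)^2H_\bw=:H_*,
\]
and consequently
\[
 \gamma_{|c|^2H_\bz}\le\Big(\frac{1+\eta}{1-\eta}\Big)^{2m+2}\gamma_{H_*}\le e^4\gamma_{H_*}.
\]
The matrix $H_*$ is fixed and the real Jacobian of $\Psi$ is $4^{m-1}$. By the area formula and Lemma~\ref{lem:jacobian}, the integral is at most $e^4\,2^{m-1}/4^{m-1}$.

Now let $\dim\cZ<\infty$, with matrix $A$. On $L^2(0,1;\cZ)$ consider multiplication by $A+\sigma t$, where $t\in(0,1)$ and $\sigma>0$, and start from the constant function $v_0$. For $g\neq0$ the matrix $g(A+\sigma t)$ is invertible for almost all $t$, so the first case applies. Let $U_0$ be open with compact closure in $U(\bw)$. For small $\sigma$, it is contained in the set $U(\bw)$ of the perturbed operator. As $\sigma\to0$, Cauchy's estimate shows that the corresponding functions $F_\sigma$ tend to $F$ in probability, locally uniformly on $D'$. Hence the first $m$ shifts converge in probability on the event that the unperturbed ones lie in $U_0$. Fatou's lemma gives the bound for $U_0$, and we let $U_0$ increase to $U(\bw)$.
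\end{proof}

\subsection{Counting shift sequences}
Let $K\subset D$ be compact, let $\Lambda$ be the finite set of poles in $K$, and put $S(z):=R(z)(I-\sum_{a\in\Lambda}P_a)$. This function is holomorphic near $K$ and satisfies~\eqref{eq:res}. We call $M\ge2$ a \emph{bound for $K$} if the following holds.
\begin{itemize}
\item[(B1)] Either $K\subset\{|z|\le M\}$, or $\infty\in K$ and $\|A\|\le M$.
\item[(B2)] We have $\#\Lambda\le M$ and $\|S\|\le M$ on $K$.
\item[(B3)] For $a\in\Lambda$, the disk $|z-a|\le1/M$ lies in $D$ and $\|R(z)(I-P_a)\|\le M$ there.
\item[(B4)] For $a\in\Lambda$, we have $\|P_a\|\le M$, and $P_av_0=0$ or $\|P_av_0\|\ge1/M$.
\end{itemize}
Every compact $K\subset D$ has a bound. Below, $C$ denotes absolute constants and $C_M$ constants that depend only on $M$. Let $K_0:=K\cap\{|z|\le2\|A\|\}$ if $\infty\in K$, and $K_0:=K$ otherwise.

\begin{lemma}\label{lem:count}
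Suppose that $\|S\|\le s$ on $K_0$, and that fewer than $J$ disks of radius $1/(2s)$ with centers in $K_0$ cover $K_0$. Let $m\ge2$ and $\ell\ge1$. The probability that $\lambda_0,\dots,\lambda_{m-1}$ all lie in $K$ at distance at least $e^{-\ell}$ from $\Lambda$ is at most
\[
 2^{-m}\exp\big(CJ\log^2(mJ)\big)\,(C_Mm^3\ell)^{\#\Lambda}.
\]
\end{lemma}
\begin{proof}
Partition $K$ into $K\setminus K_0$ and subsets of the disks. On the part belonging to a center $c_i$ put $\zeta(z):=s(z-c_i)$ and $B_i:=S(c_i)/s$. On the outer part put $\zeta(z):=\|A\|/z$ and $B_i:=A/\|A\|$. In all cases $|\zeta|\le1/2$ and $\|B_i\|\le1$. For $z,w$ in part $i$ consider
\[
 (I-\zeta(w)B_i)(I-\zeta(z)B_i)^{-1}=\exp\sum_{k\ge1}\frac{\zeta(z)^k-\zeta(w)^k}{k}B_i^k .
\]
On an inner part this equals $I+(z-w)S(z)$, by~\eqref{eq:res}. On the outer part it equals $(z/w)(A-w)R(z)$.

For a tuple $\bz$ as in the statement, let $p_{ik}(\bz)$ be the sum of $\zeta(z_j)^k$ over the entries in part $i$. Let $l_a(\bz)$ be the principal logarithm of $\prod_{z_j\in K_0}(a-z_j)$. If $\bz$ and $\bw$ have equally many entries in each part, we pair them within the parts. Then $(q_\bw/q_\bz)(A)$ is a nonzero multiple of $e^X$, where
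\[
 X=\sum_i\sum_{k\ge1}\frac{p_{ik}(\bz)-p_{ik}(\bw)}{k}B_i^k+\sum_{a\in\Lambda}\big(l_a(\bw)-l_a(\bz)\big)P_a .
\]
The terms with $k>k_0$ have total norm at most $2m2^{-k_0}$. This is below $\eta/6$ for some $k_0\le C\log m$. We now sort the tuples according to
\begin{itemize}
\item the number of entries in each part,
\item the values $p_{ik}$ for $k\le k_0$, up to $\eta/(6Jk_0)$,
\item the values $l_a$, up to $\eta/(6M^2)$.
\end{itemize}
We have $|p_{ik}|\le m$ and $-m\ell\le\operatorname{Re}l_a\le m\log(3M)$. So the number of classes is at most
\[
 (m+1)^J\,(Cm^2Jk_0)^{2Jk_0}\,(C_Mm^3\ell)^{\#\Lambda}.
\]
Within a class $\|X\|\le\eta/2$, and hence $\|e^X-I\|<\eta$. Each class thus lies in one set $U(\bw)$, and Proposition~\ref{prop:class} completes the proof.
\end{proof}

\subsection{Behavior near a pole}
The next lemma is deterministic. Let $a$ be a pole that satisfies (B3) and $P_av_0\ne0$. We write
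\[
 e_a:=\frac{P_av_0}{\|P_av_0\|},\qquad d_j:=M|\lambda_j-a|,\qquad t_j:=\frac{\|(I-P_a)v_j\|}{\|P_av_j\|}.
\]
By (B3),
\begin{equation}\label{eq:t}
 t_{j+1}\le d_jt_j\qquad\text{whenever }0<d_j\le1 .
\end{equation}

\begin{lemma}\label{lem:local}
Let $\phi$ be a linear functional with $\phi(e_a)\ne0$. Suppose that for some $\beta\ge1$ and all $j$ reached by the iteration,
\begin{equation}\label{eq:good}
 |\phi(v)|\le\beta2^j\,|\phi(e_a)|\,\|v\|\qquad\text{for }v\in\cK_j+\C e_a .
\end{equation}
If at some step $j$ we have
\begin{equation}\label{eq:capture}
 d_j\le1\qquad\text{and}\qquad x_j:=16\,\beta2^j\,d_jt_j\le\tfrac12,
\end{equation}
then $\tau\le j+1$.
\end{lemma}
\begin{proof}
We may assume $\lambda_j\ne a$. Split $v_j=p_j+w_j$ with $p_j=P_av_j\in\C e_a$. By~\eqref{eq:t} we have $\beta2^{j+1}t_{j+1}\le x_j/8$, so that $|\psi_{j+1}|\ge\frac12|\phi(e_a)|\|p_{j+1}\|$. Since $p_j=(a-\lambda_j)p_{j+1}$,
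\[
 \lambda_{j+1}-a=\frac{\phi\big(w_j+(\lambda_j-a)w_{j+1}\big)}{\psi_{j+1}},\qquad
 u_{j+1}-u_a^\star=\frac{w_{j+1}-\phi(w_{j+1})u_a^\star}{\psi_{j+1}} .
\]
The argument of $\phi$ in the first formula has norm at most $2\|w_j\|$. Using~\eqref{eq:good} and $\|u_a^\star\|=1/|\phi(e_a)|$, we find that both $d_{j+1}$ and $\|u_{j+1}-u_a^\star\|/\|u_a^\star\|$ are at most $4\beta2^{j+1}d_jt_j=x_j/2$. Together with~\eqref{eq:t} this gives $x_{j+1}\le x_j^2$. So~\eqref{eq:capture} propagates, $x_{j+k}\le2^{-2^k}$, and~\eqref{eq:tau} holds with $m=j+1$.
\end{proof}

\subsection{Global behavior}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:R} and~\ref{ass:start} hold and let $\phi$ be a white noise. If $K\subset D$ is compact with bound $M$, then for all $m\ge2$,
\begin{equation}\label{eq:main}
 \PP\big(\tau>m\ \text{ and }\ \lambda_0,\dots,\lambda_{m-1}\in K\big)\le2^{-m}\exp\big(C_M\log^2m\big).
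\end{equation}
In particular, almost surely the iteration converges quadratically, or its shifts are contained in no compact subset of $D$.
\end{theorem}
\begin{proof}
Restricting $R$ to the closure of $\cZ$ changes neither the law of the orbit nor the validity of the bound $M$. It removes the poles with $P_av_0=0$, so we assume there are none.

\emph{Step 1.} By~\eqref{eq:fresh}, the squared norm of $\phi$ on $\cK_j+\C e_a$ has expectation at most $j+2$. The probability that this norm exceeds $2^{m+j}$ for some $j$ is thus at most $4^{-m}\sum_j(j+2)4^{-j}\le4^{1-m}$. Also $\PP(|\phi(e_a)|<2^{-m})\le4^{-m}$. Outside an event of probability $5M4^{-m}$, condition~\eqref{eq:good} therefore holds for all $a\in\Lambda$ with $\beta=4^m$.

\emph{Step 2.} Suppose in addition that $\tau>m$ and $\lambda_0,\dots,\lambda_{m-1}\in K$. By Lemma~\ref{lem:local}, condition~\eqref{eq:capture} fails for all $j<m$ and $a\in\Lambda$. So $d_j>1$ or $d_jt_j>8^{-m}/32$. In both cases (B4) gives
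\begin{equation}\label{eq:away}
 |\lambda_j-a|\ge\kappa\,\theta_{j,a},\qquad\text{where}\quad \theta_{j,a}:=\frac{\|P_av_j\|}{\|v_j\|},\quad \kappa:=\frac{8^{-m}}{64M^2}.
\end{equation}
This means $\|P_av_{j+1}\|\le\|v_j\|/\kappa$. Summing over $a$ and using (B2), we obtain $\|v_{j+1}\|\le2M\|v_j\|/\kappa$.

If $|\lambda_j|\le2M$, then $\|P_av_{j+1}\|\ge\|P_av_j\|/(3M)$, and hence $\theta_{j+1,a}\ge\kappa\theta_{j,a}/(6M^2)$. If $|\lambda_j|>2M$, then $\|A\|\le M$. In this case $\|R(\lambda_j)\|\le2/|\lambda_j|$ and $|\lambda_j-a|\le3|\lambda_j|/2$, so $\theta_{j+1,a}\ge\theta_{j,a}/3$. As $\theta_{0,a}\ge1/M$, we conclude from~\eqref{eq:away} that
\[
 |\lambda_j-a|\ge\exp(-C_Mm^2)\qquad\text{for all }j<m,\ a\in\Lambda .
\]

\emph{Step 3.} Lemma~\ref{lem:count} with $s=M$, $J\le C_M$, and $\ell=C_Mm^2$ now yields~\eqref{eq:main}. For the last assertion let $m\to\infty$ and exhaust $D$ by countably many compact sets.
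\end{proof}

\begin{remark}
The base $2$ is optimal. For $A=\operatorname{diag}(1,-1)$ we can take the whole sphere as $K$. The numbers $z_j=(\lambda_j-1)/(\lambda_j+1)$ satisfy $z_{j+1}=z_j^2$ for $j\ge1$. The event $|\log|z_1||\le2^{-m}$ has probability of order $2^{-m}$ and implies $\tau>m$.

The second alternative of the theorem cannot be dropped, even for a compact resolvent. The operator $d/dx$ on $L^2(0,1)$ with $u(0)=0$ has empty spectrum, so its shifts are almost surely unbounded.
\end{remark}

For bounded operators, the counting argument also gives a statement without any spectral hypothesis.

\begin{corollary}\label{cor:pseudo}
Let $\|A\|\le1$ and $0<\delta\le1$, and let $\phi$ be a white noise. Let $n_\delta$ be the first $j$ for which $\lambda_j$ belongs to the spectrum of some $A+E$ with $\|E\|<\delta$. For every starting pair,
\[
 \PP(n_\delta\ge m)\le2^{-m/2}\qquad\text{for all }m\ge C\delta^{-2}\log^2(2/\delta).
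\]
\end{corollary}
\begin{proof}
If $\lambda_0$ is in the spectrum or $v_0$ is an eigenvector, then $n_\delta\le1$. Otherwise note that before step $n_\delta$ the shifts lie in $K=\{z:\|R(z)\|\le1/\delta\}\cup\{\infty\}$. Apply Lemma~\ref{lem:count} with $\Lambda=\emptyset$, $s=1/\delta$, and $J\le C\delta^{-2}$.
\end{proof}

\subsection{General convergence}
We now consider bounded functionals $\phi=(\cdot\,,y)$. If there are enough eigenvectors, the second alternative is confined to a nowhere dense set of $y$.

\begin{theorem}\label{thm:general}
Let $A$ be closed with countable spectrum, and suppose that $\bigcap_a\ker P_a=\{0\}$, where $a$ runs over the isolated semisimple eigenvalues. For every starting pair as in Assumption~\ref{ass:start} there is an open and dense set $O\subset\cH$ such that~\eqref{eq:newton} converges quadratically for all $y\in O$. Moreover, $O$ has full measure for some nondegenerate Gaussian measure on $\cH$, which depends on $A$ and the starting pair.
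\end{theorem}
\begin{proof}
For each $a$ fix $M$ as in (B3). If $(e_a,y)\ne0$, then~\eqref{eq:good} holds with $\beta=\|y\|/|(e_a,y)|$. Let $O$ be the set of $y$ for which, for some $a$ and $j$, the numbers $\psi_0,\dots,\psi_j$ are nonzero, $\lambda_0,\dots,\lambda_j$ lie in the resolvent set, and~\eqref{eq:capture} holds strictly. This set is open, and Lemma~\ref{lem:local} gives convergence on it.

By hypothesis there are unit vectors $y_1,y_2,\dots$ with dense span, each in the range of some $P_a^*$. For numbers $\sigma_i>0$ let $Y_n:=\sum_{i\le n}\sigma_i\xi_iy_i$. Then
\[
 (g(A)v_0,Y_n)=\sum_ac_a\,g(a),\qquad c_a:=(P_av_0,Y_n),
\]
is a finite sum with independent centered Gaussian coefficients. Since $v_0$ is no eigenvector, at least two of them have positive variance once $n\ge n_0$. The shifts for $y=Y_n$ are therefore those of a diagonal matrix with white noise. By Theorem~\ref{thm:main}, with $K$ the whole sphere, they converge almost surely to some $a$ with $c_a\neq0$. They avoid the spectrum of $A$ by Lemma~\ref{lem:defined}. Now~\eqref{eq:t}, applied in $\cH$, gives $2^jd_jt_j\to0$. Thus $Y_n\in O$ almost surely.

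We choose the $\sigma_i$ recursively. Given $\sigma_1,\dots,\sigma_n$ with $n\ge n_0$, take $r_n>0$ such that the ball of radius $r_n$ about $Y_n$ lies in $O$ with probability at least $1-1/n$. Then require $\sigma_i\le2^{-i}r_n/n$ for all $i>n$. The limit $Y$ of the $Y_n$ satisfies $\EE\|Y-Y_n\|\le r_n/n$, so $\PP(Y\in O)\ge1-2/n$ for all $n\ge n_0$. The law of $Y$ is Gaussian with full support, which also shows that $O$ is dense.
\end{proof}

\section{Application to Dissipative Photonic Crystals}\label{sect:crystal}
\subsection{The model and its linearization}
Let the cell $\Omega=(0,1)^2$ be the disjoint union of measurable sets $\Omega_1,\Omega_2$ with indicator functions $\chi_1,\chi_2$ and $|\Omega_2|>0$. Put $H=L^2(\Omega)$, $V=H^1_{\rm per}(\Omega)$, and $X=\chi_2H$. For a wave vector $\bk\in\mathbb R^2$ let $A_\bk=-(\nabla+i\bk)^2$, with domain $H^2_{\rm per}(\Omega)$ and form $a_\bk$. The TM mode leads to
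\begin{equation}\label{eq:TM}
 T(\omega)u:=A_\bk u-\omega^2\eps(\cdot,\omega)u=0,\qquad \eps=\alpha_1\chi_1+\eps_2(\omega)\chi_2 .
\end{equation}
The Drude--Lorentz model is
\begin{equation}\label{eq:DL}
 \eps_2(\omega)=\alpha_2+\sum_n\frac{f_n}{\omega_n^2-\omega^2-i\gamma_n\omega},\qquad f_n,\omega_n,\gamma_n\ge0 .
\end{equation}

\begin{assumption}[Permittivity]\label{ass:eps}
We have $\alpha_1,\alpha_2>0$ and
\[
 \omega^2\eps_2(\omega)=\alpha_2\omega^2+\beta_1\omega+\beta_0+\sum_{\ell=1}^L\frac{c_\ell}{p_\ell-\omega}
\]
with complex coefficients, $c_\ell\ne0$, and distinct $p_\ell$. Either no $p_\ell$ is real, or $\eps_2$ is the lossless model~\eqref{eq:DL} with all $\gamma_n=0$.
\end{assumption}

The first case includes~\eqref{eq:DL} with $0<\gamma_n\ne2\omega_n$. In contrast to~\cite[Sect.~5]{AltF20}, the imaginary part of $\eps_2$ is retained. With $\alpha:=\alpha_1\chi_1+\alpha_2\chi_2$ and $\cH:=V\times H\times X^L$, we define on $H^2_{\rm per}(\Omega)\times V\times X^L$ the closed operator
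\[
 \bA(u,w,x):=\Big(w,\ \ \alpha^{-1}\big(A_\bk u-\chi_2(\beta_1w+\beta_0u)-\textstyle\sum_\ell c_\ell x_\ell\big),\ \ (p_\ell x_\ell-\chi_2u)_\ell\Big).
\]
For $\omega\notin\{p_\ell\}$, the equation $(\bA-\omega)(u,w,x)=(f,g,r)$ is equivalent to
\begin{equation}\label{eq:solve}
\begin{gathered}
 T(\omega)u=\alpha g+(\alpha\omega+\beta_1\chi_2)f+\sum_\ell\frac{c_\ell r_\ell}{p_\ell-\omega},\\
 w=\omega u+f,\qquad x_\ell=\frac{r_\ell+\chi_2u}{p_\ell-\omega}.
\end{gathered}
\end{equation}
A Newton step for $\bA$ thus costs a single solve with $T(\omega)$.

The operator $T(is)$ is coercive for large $s$. By the analytic Fredholm theorem, $T^{-1}$ and $R(\omega)=(\bA-\omega)^{-1}$ are meromorphic off the points $p_\ell$. Their poles are the eigenfrequencies of~\eqref{eq:TM}. We call an eigenfrequency $a$ \emph{defective} if the pole has order greater than one, and \emph{simple} if it is not defective and $P_a$ has rank one.

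In the lossless case, the imaginary part of $(T(\omega)u,u)/\omega$ shows that
\begin{equation}\label{eq:herglotz}
 \|T(\omega)^{-1}\|_{\cL(H)}\le\big(\min(\alpha_1,\alpha_2)\,|\omega|\,|\operatorname{Im}\omega|\big)^{-1}.
\end{equation}
If also $\bk\notin2\pi\mathbb Z^2$, then $T(0)$ is invertible, and so no eigenfrequency is defective.

\subsection{Completeness}
The following proof uses the method of Keldysh~\cite{Kel71}. Related completeness results for rational operator functions are given in~\cite{EngT18}.

\begin{lemma}\label{lem:complete}
Let Assumption~\ref{ass:eps} hold and let no eigenfrequency be defective. Then $\bigcap_a\ker P_a=\{0\}$.
\end{lemma}
\begin{proof}
Let $P_av=0$ for all $a$. Then $R(\omega)v$ and its first component $u(\omega)$ are holomorphic except at the $p_\ell$ and at infinity. We show that these singularities are at worst poles.

Write $T(\omega)=(I-W(\omega))(A_\bk+1)$. The operator $W=(1+\omega^2\eps)(A_\bk+1)^{-1}$ is Hilbert--Schmidt, and its norm $\|W\|_2$ grows polynomially at each singularity. By Carleman's inequality~\cite[Sect.~XI.6]{DunS63}, both $\det_2(I-W)$ and $\det_2(I-W)\,(I-W)^{-1}$ are bounded by $\exp\frac12(1+\|W\|_2^2)$. For $g\in H$, the holomorphic function $(u(\omega),g)$ is therefore a quotient of two functions of finite order at each singularity, and so has finite order there itself. For entire functions this is classical~\cite{Lev96}. The local case follows because a function holomorphic for large $|z|$ factors into a power of $z$, an entire function, and a function holomorphic and nonzero at infinity.

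Next, $\|T^{-1}\|_{\cL(H)}$ grows at most linearly along all but finitely many rays ending at a singularity. In the lossless case this is~\eqref{eq:herglotz}. In the other case, on a non-real ray to infinity we have $|a_\bk(u,u)-\omega^2(\alpha u,u)|\ge c|\omega|^2\|u\|^2$, and the remaining terms of $(Tu,u)$ are $O(|\omega|)\|u\|^2$.

Now let $\omega\to p_\ell$ along a ray on which $t=c_\ell/(p_\ell-\omega)$ is not positive. Suppose that $\|u_n\|_H=1$ and $T(z_n)u_n\to0$ for points $z_n\to p_\ell$ on this ray. Then $a_\bk(u_n,u_n)-t_n\|\chi_2u_n\|^2$ is bounded, and hence so are both terms. A subsequence converges weakly in $V$ and strongly in $H$ to some $u$ with $\|u\|_H=1$ and $\chi_2u=0$. Testing with $u$ gives $a_\bk(u,u)=\alpha_1p_\ell^2$, which is impossible for non-real $p_\ell$. So $T^{-1}$ is bounded on the ray near $p_\ell$.

The Phragm\'en--Lindel\"of principle, applied in narrow sectors, now shows that $u(\omega)$ is rational. By~\eqref{eq:solve}, so is $R(\omega)v$. If it had a pole at $p_\ell$, the leading coefficient would be an eigenvector $(u,w,x)$ of $\bA$ for $p_\ell$. Such a vector satisfies $\chi_2u=0$, $x_i=0$ for $i\ne\ell$, and
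\[
 A_\bk u-\alpha_1p_\ell^2u=c_\ell x_\ell .
\]
Since $u\in H^2$ vanishes on $\Omega_2$, the left side vanishes almost everywhere there. The right side vanishes on $\Omega_1$, so both are zero. Hence $u$ is a trigonometric polynomial vanishing on $\Omega_2$, and $(u,w,x)=0$.

Thus $R(\omega)v$ is a polynomial. Comparing the highest coefficients in $(\bA-\omega)R(\omega)v=v$ shows that it is zero, so $v=0$.
\end{proof}

\subsection{Convergence and mesh independence}
Let $V_h\subset V$ be finite-dimensional spaces whose distance to each element of $V$ tends to zero as $h\to0$. We define $R_h(\omega)$ by~\eqref{eq:solve}, solving the first equation by the Galerkin method in $V_h$. Where it is defined, this operator maps $\cH_h:=V_h\times V_h\times(\chi_2V_h)^L$ injectively into itself.

\begin{theorem}\label{thm:crystal}
Let Assumption~\ref{ass:eps} hold. Apply Newton's method~\eqref{eq:newton} to $\bA$, starting from a unit vector $v_0$ that is no eigenvector and a frequency $\lambda_0$ that is neither an eigenfrequency nor one of the $p_\ell$.
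\begin{enumerate}
\item[(i)] If $\phi$ is a white noise, then almost surely the iteration converges quadratically to an eigenpair, or its frequencies accumulate at infinity, at some $p_\ell$, or at a defective eigenfrequency.
\item[(ii)] If no eigenfrequency is defective, then the iteration with $\phi=(\cdot\,,y)$ converges quadratically for all $y$ in an open and dense subset of $\cH$. This set has full measure for a suitable nondegenerate Gaussian measure.
\item[(iii)] Let $K\subset\C\setminus\{p_\ell\}$ be compact. Suppose that each eigenfrequency $a\in K$ is simple with $P_av_0\neq0$. Start the discrete iterations from $\lambda_0$ and unit vectors $v_{0,h}\in\cH_h$ with $v_{0,h}\to v_0$, and use a white noise. Then~\eqref{eq:main} holds for all sufficiently small $h$ with a constant independent of $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $D$ be the complement of the $p_\ell$ and the defective eigenfrequencies. By Lemma~\ref{lem:defined} the iteration almost surely never stops, so (i) follows from Theorem~\ref{thm:main}. Part (ii) combines Theorem~\ref{thm:general} and Lemma~\ref{lem:complete}.

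For (iii), note that $\tilde v=R_h(\omega)v$ is equivalent to a linear relation between $\tilde v$ and $v+\omega\tilde v$ that does not involve $\omega$. Hence $R_h$ satisfies~\eqref{eq:res} on $\cH$. Let $G_h$ be the Galerkin approximation of $G=(A_\bk+1)^{-1}$. Since $G\colon H\to V$ is compact, C\'ea's lemma gives $G_h\to G$ in $\cL(H,V)$. The Galerkin solution operator of $T(\omega)$ is $G_h(I-(1+\omega^2\eps)G_h)^{-1}$. Thus $R_h\to R$ in norm, uniformly on compact sets without eigenfrequencies and points $p_\ell$.

Enlarge $K$ by small disjoint closed disks about its eigenfrequencies. The Riesz projection of $R_h$ for the disk about $a$ tends to $P_a$ in norm, so it has rank one for small $h$. The disk then contains exactly one pole $a_h$ of $R_h$, which is simple, and $a_h\to a$. These facts use only~\eqref{eq:res}, cf.~\cite[Sect.~III.6]{Kat95}. The reduced resolvents converge on the boundary circles and, by the maximum principle, inside them. Hence one number $M$ satisfies (B1)--(B4) for all small $h$. Finally, $v_{0,h}$ and $R_h(\lambda_0)v_{0,h}$ are independent for small $h$, so Assumption~\ref{ass:start} holds. Theorem~\ref{thm:main} gives the claim.
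\end{proof}

\subsection{The iteration without linearization}
Newton's method applied directly to~\eqref{eq:TM}, as in~\cite[Sect.~5.3]{AltF20}, maps a pair with $\phi(u)=1$ to
\begin{equation}\label{eq:direct}
 \Big(\frac{B(\omega)u}{\phi(B(\omega)u)},\ \ \omega-\frac1{\phi(B(\omega)u)}\Big),\qquad B:=T^{-1}T'.
\end{equation}
This iteration can be trapped in a compact set of regular frequencies for an open set of data.

\begin{proposition}\label{prop:cycle}
Let $\bk=(2,1)$, $\alpha_1=1$, and $\eps_2(\omega)=1+4/(1-\omega^2-i\gamma\omega)$. Let $\phi_0$ be a bounded functional on $V$ with $\phi_0(1)\neq0$. If $\gamma\ge0$, $|\Omega_1|$, and $\|\phi-\phi_0\|$ are sufficiently small, then~\eqref{eq:direct} has an attracting cycle of period two with frequencies near $\pm i$.
\end{proposition}
\begin{proof}
First let $\gamma=0$, $\Omega_1=\emptyset$, and $\phi=\phi_0$. On constants, $T(\omega)$ acts as the number $f(\omega)=9-\omega^2-4/(1-\omega^2)$, and
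\[
 f(\pm i)=8,\qquad f'(\pm i)=\mp4i,\qquad f''(\pm i)=0 .
\]
Write $u$ as a multiple of $1+w$, where $w$ has mean zero. The set $w=0$ is invariant, and there~\eqref{eq:direct} is the scalar Newton map of $f$. It exchanges $i$ and $-i$ and has derivative $ff''/f'^2=0$ at both points. At these frequencies, $w$ is mapped to $8(A_\bk+3)^{-1}w$. On functions of mean zero this operator has norm $8/(4+(2\pi-2)^2)<1/2$.

The derivative of the second iterate is thus triangular with spectral radius below one. In an equivalent norm, the second iterate is a strict contraction of a small ball. Since $V\subset L^4(\Omega)$, small values of $\gamma$ and $|\Omega_1|$ change $T(\omega)\colon V\to V^*$ only slightly, uniformly near $\pm i$. By Cauchy's estimates the contraction persists under these changes and under small changes of $\phi$.
\end{proof}

\section{Conclusion}
With a white noise as norm"ing functional, Newton's method for a linear eigenvalue problem almost surely either converges quadratically or leaves every compact set of regular points and isolated semisimple eigenvalues. The time until one of the two happens obeys a dimension-free bound. For dissipative photonic crystals this favors the non-Hermitian linearization. It needs one PDE solve per step, like the direct iteration, and it is generally convergent whenever no eigenfrequency is defective. Whether white noise also rules out accumulation at infinity and at the poles of the permittivity remains open.

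\end{document}
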